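\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3.5cm,bottom=3.5cm,a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title[Kinetic Langevin Dynamics at the Critically Damped Rate]{Momentum Reversal Gives the Critically Damped Rate for Kinetic Langevin Dynamics with State-Dependent Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study kinetic Langevin dynamics in an $\alpha$-strongly convex potential $V$ with friction coefficient $2\sqrt{\Hess V}$. Lim and Tao proved that the $\chi^2$-divergence from the Gibbs distribution decays with rate $\sqrt\alpha/2$ minus an error term, and, by a second argument, with any rate below $2\sqrt\alpha$ when $V$ is quadratic. We give one short proof of both statements. It uses a Lyapunov function that has no free parameter and contains only the generator and the reversal of momentum. The proof shows more: for every potential in their class, the divergence is at most $25(1+\sqrt\alpha\,t)^2e^{-2\sqrt\alpha\,t}$ times its initial value. This bound is optimal up to the factor $25$, and it also holds for the constant friction coefficient $2\sqrt\alpha$.
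\end{abstract}

\maketitle

\section{Introduction}
\noindent
Let $V\colon\R^d\to\R$ be a potential and $\Gamma\colon\R^d\to\R^{d\times d}$ a positive definite friction coefficient. The position $\q_t$ and momentum $\p_t$ of kinetic Langevin dynamics solve
\begin{equation}\label{eq:sde}
\begin{cases}
\dd\q_t=\p_t\,\dd t\\
\dd\p_t=-\nabla V(\q_t)\,\dd t-\Gamma(\q_t)\p_t\,\dd t+\sqrt{2\Gamma(\q_t)}\,\dd\mathbf W_t .
\end{cases}
\end{equation}
The choice of $\Gamma$ has no effect on the invariant Gibbs distribution
\[
\pi(\q,\p)=Z^{-1}\exp\big(-V(\q)-|\p|^2/2\big),
\]
but it affects how fast the law $\rho_t$ of $(\q_t,\p_t)$ approaches $\pi$, and therefore matters for sampling. We measure this approach by $\chi^2(\rho_t\Vert\pi)=\int(\rho_t/\pi-1)^2\,\dd\pi$.

Lim and Tao \cite{LT} analyzed the choice $\Gamma=2\sqrt{\Hess V}$, which damps every mode of a quadratic potential critically. Their main result \cite[Theorem 1]{LT} assumes
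\begin{equation}\label{eq:LThyp}
\alpha I\preceq\Hess V\preceq\beta I,\qquad
\big\Vert\partial_{q_i}\sqrt{\Hess V}\big\Vert_2\le\gamma\quad(1\le i\le d),
\end{equation}
with $\alpha,\beta>0$, and makes two assertions:
\begin{align}
\chi^2(\rho_t\Vert\pi)&\le C_1(\rho_0)\,e^{-\sqrt\alpha(\frac12-\gamma^2m)t}
&&\text{with }m=O(\beta^2\alpha^{-3}d),\label{eq:LT1}\\
\chi^2(\rho_t\Vert\pi)&\le C(\rho_0,\epsilon)\,e^{-\sqrt\alpha(2-\epsilon)t}
&&\text{for all }\epsilon>0,\text{ if }V(\q)=\tfrac\alpha2|\q|^2.\label{eq:LT2}
\end{align}
The constants can be finite only if $\chi^2(\rho_0\Vert\pi)<\infty$, which we assume throughout. Our purpose is to give a simpler proof of this theorem.

\subsection{Main Results}
The proof uses only a two-sided bound on $\Gamma$, so we state the result in that form.

\begin{theorem}\label{thm:main}
Let $V\in C^2(\R^d)$ satisfy $\alpha I\preceq\Hess V\preceq\beta I$ with $\alpha,\beta>0$. Let $\Gamma$ be symmetric and locally Lipschitz, with
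\begin{equation}\label{eq:window}
2\sqrt\alpha\,I\preceq\Gamma(\q)\preceq\sqrt\alpha\,I+\frac1{\sqrt\alpha}\Hess V(\q)\qquad\text{for all }\q\in\R^d.
\end{equation}
Then, for all $t\ge0$,
\begin{equation}\label{eq:main}
\chi^2(\rho_t\Vert\pi)\le25\,(1+\sqrt\alpha\,t)^2\,e^{-2\sqrt\alpha\,t}\,\chi^2(\rho_0\Vert\pi).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:LT}
Assume \eqref{eq:LThyp} and let $\Gamma=2\sqrt{\Hess V}$. For $0<\epsilon\le2$,
\[
\chi^2(\rho_t\Vert\pi)\le100\,\epsilon^{-2}\,\chi^2(\rho_0\Vert\pi)\,e^{-\sqrt\alpha(2-\epsilon)t}.
\]
In particular, \eqref{eq:LT1} holds for every $m\ge0$, and \eqref{eq:LT2} holds whether or not $V$ is quadratic.
\end{corollary}

The proof imitates an argument for the oscillator $\ddot x+2\dot x+\lambda x=0$ with $\lambda\ge1$. The function $y=e^tx$ has constant energy $\dot y^2+(\lambda-1)y^2$. This energy dominates $\dot y^2$, so $y$ grows at most linearly, and $x=O((1+t)e^{-t})$.

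For the diffusion, take $\alpha=1$, let $G$ be the generator, and let $R$ reverse the momentum. The counterpart of the energy is
\[
\mathcal L(f)=\Vert(G+1)f\Vert^2-\ip{Rf}{(G+1)f},
\]
computed in $L^2(\pi)$. The lower bound in \eqref{eq:window} makes $\mathcal L$ nonincreasing along $e^{t(G+1)}$. The upper bound makes it dominate the square of the part of the time derivative that is even in $\p$. Linear growth then follows much as it does for the oscillator.

\subsection{Related Work}
The proof in \cite{LT} follows the gradient-based Lyapunov method of \cite{Villani,Ma}. The $L^2$ approach to hypocoercivity, which avoids gradients of the solution, is due to H\'erau \cite{Herau} and Dolbeault, Mouhot and Schmeiser \cite{DMS}. For constant friction and convex $V$, Cao, Lu and Wang \cite{CLW} obtained a rate of the optimal order from a space-time Poincar\'e inequality. Fan, Li and Lu \cite{FLL} recently gave a shorter proof by modifying the corrector of \cite{DMS}. For position-dependent friction, Blassel \cite{Blassel} proves hypocoercive resolvent bounds, and Leimkuhler and Whalley \cite{LW} study friction coefficients built from the force.

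Several of our ingredients are borrowed. The test function $\p\cdot\nabla\phi$ in Lemma~\ref{lem:lower}, estimated through Bochner's identity, comes from the $L^2$ approach; the closest version is in \cite{FLL}. The symmetry of the generator for the indefinite form $\ip{Rf}{g}$ is classical, and H\'erau, Hitrik and Sj\"ostrand \cite{HHS} used it to show that small eigenvalues are real. Our elimination of the odd part of a function is a Schur complement, a device applied to hypocoercivity in \cite{BFLS}. Time derivatives along the semigroup also drive the method of Monmarch\'e \cite{Monmarche}. We have not found the function $\mathcal L$ or the bound \eqref{eq:main} in the literature, even for constant friction.

\subsection{Comparison with previous results}
Table~\ref{tab} lists decay rates of the $\chi^2$-divergence. The first two results require only convexity and a Poincar\'e inequality with constant $\alpha$, together with regularity conditions, so they cover potentials that we do not treat.

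\begin{table}[ht]
\footnotesize
\caption{Convergence rates in $\chi^2$-divergence when $\alpha I\preceq\Hess V\preceq\beta I$}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Source & Convergence Rate & Friction $\Gamma$\\
\hline\hline
Cao, Lu and Wang \cite{CLW} & of order $\sqrt\alpha$ & of order $\sqrt\alpha\,I$\\
\hline
Fan, Li and Lu \cite{FLL} & $\sqrt\alpha/(2+\sqrt2+\sqrt6)$ & $\sqrt{6\alpha}\,I$\\
\hline
Lim and Tao \cite{LT} & $\sqrt\alpha\,\big(\frac12-O(\gamma^2\beta^2\alpha^{-3}d)\big)$ & $2\sqrt{\Hess V}$\\
\hline
This paper & $2\sqrt\alpha$, with prefactor $25(1+\sqrt\alpha\,t)^2$ & any $\Gamma$ satisfying \eqref{eq:window}\\
\hline
\end{tabular}
\end{table}

The Lyapunov function of \cite{LT} contains $\nabla(\rho_t/\pi)$ and a matrix weight that depends on $\Gamma$. Differentiating it produces commutators involving $\nabla\Gamma$. After these are bounded, the proof analyzes two families of block matrices, optimizes four parameters, and repeats the matrix analysis to get \eqref{eq:LT2}. None of these steps is needed here. Compared with \cite{DMS,FLL}, there is no corrector operator to construct and bound, and no weight to tune.

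Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:proof} contains the argument, and Section~\ref{sec:scalar} shows that the result is sharp.

\section{Preliminaries}\label{sec:prelim}
We work under the hypotheses of Theorem~\ref{thm:main} and first reduce to $\alpha=1$. The process $(\sqrt\alpha\,\q_{t/\sqrt\alpha},\p_{t/\sqrt\alpha})$ solves \eqref{eq:sde} with potential $V(\cdot/\sqrt\alpha)$ and friction coefficient $\Gamma(\cdot/\sqrt\alpha)/\sqrt\alpha$, and a linear change of variables preserves $\chi^2$. We may therefore assume
\begin{equation}\label{eq:scaled}
\alpha=1,\qquad 2I\preceq\Gamma\preceq I+\Hess V.
\end{equation}

\begin{notation}
Functions are real valued, and $\x=(\q,\p)$. We write $\ip{\cdot}{\cdot}$ and $\Vert\cdot\Vert$ for the inner product and norm of $L^2(\pi)$, also for vector and matrix fields, and $\pi(f)=\int f\,\dd\pi$. The average over the standard Gaussian variable $\p$ is $\Pi f$. Momentum reversal and the even and odd parts are
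\[
Rf(\q,\p)=f(\q,-\p),\qquad f^\pm=\tfrac12(f\pm Rf).
\]
Thus $R$ is a symmetric isometry, and $f^+\perp f^-$. We use the differential operators
\[
T=\p\cdot\nabla_\q-\nabla V\cdot\nabla_\p,\qquad
N=\Gamma\p\cdot\nabla_\p-\sum_{i,j}\Gamma_{ij}\partial_{p_i}\partial_{p_j},\qquad
A=\nabla V\cdot\nabla_\q-\Delta_\q .
\]
A \emph{test function} is an element of $C_c^\infty(\R^{2d})$ plus a function $\p\cdot\nabla\phi(\q)$ with $\phi\in C_c^\infty(\R^d)$.
\end{notation}

On test functions, integration by parts gives $\ip{Tf}{g}=-\ip{f}{Tg}$ and $\ip{Nf}{g}=\ip{\nabla_\p f}{\Gamma\nabla_\p g}$. Moreover $RT=-TR$ and $RN=NR$, so $T$ exchanges even and odd functions and $N$ preserves parity.

\begin{proposition}[Gaussian Poincar\'e inequalities and Bochner's identity]
For a test function $f$ and $\phi\in C_c^\infty(\R^d)$,
\begin{gather}
\ip{f}{Nf}\ge2\Vert f^-\Vert^2,\qquad \ip{f^+}{Nf^+}\ge4\Vert f^+-\Pi f\Vert^2,\label{eq:gauss}\\
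\Vert A\phi\Vert^2=\Vert\Hess\phi\Vert^2+\ip{\nabla\phi}{\Hess V\,\nabla\phi}.\label{eq:bochner}
\end{gather}
\end{proposition}
\begin{proof}
Let $f^{(n)}$ be the component of $f$ of Hermite degree $n$ in $\p$. It has the parity of $n$, and $f^{(0)}=\Pi f$. Since $\Gamma\succeq2I$, we have $\ip{f}{Nf}\ge2\Vert\nabla_\p f\Vert^2=2\sum_n n\Vert f^{(n)}\Vert^2$, which gives \eqref{eq:gauss}. For \eqref{eq:bochner}, pair the identity $\nabla A\phi=A\nabla\phi+\Hess V\,\nabla\phi$ with $\nabla\phi$ and integrate by parts.
\end{proof}

The coefficients of \eqref{eq:sde} are locally Lipschitz with linear growth, so the equation is well posed. Let $P_t$ be its Markov semigroup. We have $\pi((T-N)f)=0$ for $f\in C_c^\infty(\R^{2d})$, and for a well-posed diffusion with continuous coefficients this implies that $\pi$ is invariant \cite[Chapter 4, Theorem 9.17]{EK}. By Jensen's inequality and It\^o's formula, $P_t$ is then a strongly continuous contraction semigroup on $L^2(\pi)$. It preserves the mean, and its generator $(G,D(G))$ equals $T-N$ on $C_c^\infty(\R^{2d})$.

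The next proposition only serves to justify computing with test functions. Both parts are well known for smooth coefficients \cite{CFM,HN}. We include the usual cutoff proofs because $\Gamma$ is merely locally Lipschitz. We use Friedrichs' lemma \cite[Lemma 17.1.5]{Hormander}: if $a$ is locally Lipschitz, $v\in L^2_{\rm loc}$, and $\eta_\delta$ is a standard mollifier, then $\partial_k(av)*\eta_\delta-\partial_k\big(a(v*\eta_\delta)\big)\to0$ in $L^2_{\rm loc}$ as $\delta\to0$.

\begin{proposition}[Density]\label{prop:density}\leavevmode
\begin{enumerate}
\item[(a)] For $u=u(\q)\in L^2(\pi)$, we have $\inf_{\phi\in C_c^\infty(\R^d)}\Vert u-A\phi\Vert^2=\pi(u)^2$.
\item[(b)] $C_c^\infty(\R^{2d})$ is dense in $D(G)$ for the graph norm.
\end{enumerate}
\end{proposition}
\begin{proof}
In each part let $\zeta=\zeta_0(\cdot/n)$, where $\zeta_0\in C_c^\infty$ equals $1$ near the origin.

(a) Since $\pi(A\phi)=0$, it suffices to show that a function $w(\q)\in L^2(\pi)$ orthogonal to every $A\phi$ is constant. The function $v=we^{-V}$ satisfies $\Delta v=-\nabla\cdot(v\nabla V)\in H^{-1}_{\rm loc}$, so $v$ and $w$ lie in $H^1_{\rm loc}$. Hence $\ip{\nabla w}{\nabla(\zeta^2w)}=0$, and $\Vert\zeta\nabla w\Vert\le2\Vert w\nabla\zeta\Vert\to0$ as $n\to\infty$.

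(b) Since $1-G\colon D(G)\to L^2(\pi)$ is an isomorphism, it suffices to show that any $w\in L^2(\pi)$ orthogonal to $(1-G)C_c^\infty$ vanishes. With $F=(\p,-\nabla V-\Gamma\p)$, the function $v=w\pi$ solves
\[
v=-\nabla_\x\cdot(Fv)+\sum_{i,j}\partial_{p_i}\partial_{p_j}(\Gamma_{ij}v)
\]
in distributions. Mollify this equation and put $w_\delta=(v*\eta_\delta)/\pi\in C^2$. Friedrichs' lemma, applied to $\nabla_\x\cdot(Fv)$ and to each $\partial_{p_j}(\Gamma_{ij}v)$, gives
\[
\pi\,(1+T+N)w_\delta=\theta_\delta+\nabla_\p\cdot\sigma_\delta,\qquad\theta_\delta,\sigma_\delta\to0\text{ in }L^2_{\rm loc}.
\]
Multiply by $\zeta^2w_\delta$ and integrate. With $c_n=\zeta\,T\zeta+\nabla_\p\zeta\cdot\Gamma\nabla_\p\zeta$, we obtain, for fixed $n$ and $\delta\to0$,
\[
\Vert\zeta w_\delta\Vert^2+\Vert\Gamma^{1/2}\nabla_\p(\zeta w_\delta)\Vert^2
=\pi(c_nw_\delta^2)+o(1)\big(1+\Vert\nabla_\p(\zeta w_\delta)\Vert\big).
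\]
Absorbing the gradient on the right and letting $\delta\to0$ yields $\Vert\zeta w\Vert^2\le\pi(c_nw^2)$. Since $\nabla V$ grows at most linearly and $\Gamma$ is bounded, the functions $c_n$ are uniformly bounded. They tend to zero pointwise, so $w=0$ by dominated convergence.
\end{proof}

\section{Convergence for Friction Coefficients Controlled by the Hessian}\label{sec:proof}
We assume \eqref{eq:scaled}, and set
\[
M=G+1,\qquad e^{tM}=e^tP_t,\qquad \mathcal L(f)=\Vert Mf\Vert^2-\ip{Rf}{Mf}\quad\text{for }f\in D(G).
\]
We show that $\mathcal L$ is nonincreasing, bound it from below, and deduce that $e^{tM}$ grows at most linearly on functions of mean zero.

Two facts are used for the first step. For $f,g\in D(G)$,
\begin{equation}\label{eq:two}
\ip{Rf}{Mg}=\ip{Rg}{Mf},\qquad \ip{f}{Mf}\le\ip{Rf}{f}.
\end{equation}
By Proposition~\ref{prop:density}(b), it suffices to check these on $C_c^\infty(\R^{2d})$. The identity holds because $RT$, $RN$ and $R$ are symmetric. The inequality follows from \eqref{eq:gauss}, since
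\[
\ip{f}{Mf}=\Vert f\Vert^2-\ip{f}{Nf}\le\Vert f^+\Vert^2-\Vert f^-\Vert^2=\ip{Rf}{f}.
\]

\begin{theorem}\label{thm:mono}
If $g\in D(G^2)$ and $g_t=e^{tM}g$, then $\mathcal L(g_t)$ is nonincreasing in $t$.
\end{theorem}
\begin{proof}
The curve $g_t$ is $C^1$ in the graph norm, with $\dot g_t=Mg_t$. The two parts of \eqref{eq:two} give
\[
\frac{\dd}{\dd t}\mathcal L(g_t)=2\ip{\dot g_t}{M\dot g_t}-2\ip{R\dot g_t}{\dot g_t}\le0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
If $f\in D(G)$ and $\pi(f)=0$, then $\Vert(Mf)^+\Vert^2\le\mathcal L(f)$.
\end{lemma}
\begin{proof}
We prove that every $f\in D(G)$ satisfies
\begin{equation}\label{eq:goal}
\Vert(Mf)^-\Vert^2-\ip{Rf}{Mf}\ge-\pi(f)^2.
\end{equation}
Both sides are continuous in the graph norm, so we may take $f\in C_c^\infty(\R^{2d})$. Write $B=N-1$, so that $Mf=Tf-Bf$. Separating parities,
\[
(Mf)^-=Tf^+-Bf^-,\qquad -\ip{Rf}{Mf}=\ip{f^+}{Bf^+}+J(f^-),
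\]
where $J(\psi)=2\ip{Tf^+}{\psi}-\ip{\psi}{B\psi}$.

First, we replace $f^-$ by an arbitrary odd test function $\psi$. The difference $w=\psi-f^-$ is odd, so $\ip{w}{Bw}\ge\Vert w\Vert^2$ by \eqref{eq:gauss}. Hence
\[
J(\psi)-J(f^-)=2\ip{(Mf)^-}{w}-\ip{w}{Bw}\le\Vert(Mf)^-\Vert^2 .
\]
The left side of \eqref{eq:goal} is therefore at least $\ip{f^+}{Bf^+}+J(\psi)$.

Next, we choose $\psi=\p\cdot\nabla\phi(\q)$ with $\phi\in C_c^\infty(\R^d)$. Then
\[
T\psi=\xi-A\phi,\qquad\text{where }\xi=\p\cdot\Hess\phi\,\p-\Delta\phi .
\]
Since $\p$ is standard Gaussian, $\Pi\xi=0$ and $\Vert\xi\Vert^2=2\Vert\Hess\phi\Vert^2$. Put $u=\Pi f$ and $r=f^+-u$, so that $\Pi r=0$. Then
\begin{align*}
\ip{f^+}{Bf^+}&\ge3\Vert r\Vert^2-\Vert u\Vert^2&&\text{by \eqref{eq:gauss}},\\
\ip{Tf^+}{\psi}&=\ip{u}{A\phi}-\ip{r}{\xi}&&\text{by antisymmetry of }T,\\
\ip{\psi}{B\psi}&=\ip{\nabla\phi}{(\Gamma-I)\nabla\phi}\le\Vert A\phi\Vert^2-\tfrac12\Vert\xi\Vert^2&&\text{by \eqref{eq:scaled} and \eqref{eq:bochner}}.
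\end{align*}
Combining the three lines and completing the squares,
\[
\ip{f^+}{Bf^+}+J(\psi)\ge\Vert r\Vert^2+\tfrac12\Vert2r-\xi\Vert^2-\Vert u-A\phi\Vert^2\ge-\Vert u-A\phi\Vert^2 .
\]
Taking the supremum over $\phi$ gives \eqref{eq:goal}, by Proposition~\ref{prop:density}(a) and $\pi(u)=\pi(f)$.
\end{proof}

\begin{theorem}\label{thm:decay}
If $f\in L^2(\pi)$ and $\pi(f)=0$, then $\Vert P_tf\Vert\le5(1+t)e^{-t}\Vert f\Vert$.
\end{theorem}
\begin{proof}
By density and homogeneity, assume $f\in D(G)$ and $\Vert f\Vert=1$. Let $g=(1-G)^{-1}f$, which lies in $D(G^2)$ and has mean zero. Expanding $\Vert g-Gg\Vert^2=1$ and using $\ip{g}{Gg}\le0$, we find $\Vert g\Vert\le1$ and $\Vert Mg\Vert\le1$. Thus $\mathcal L(g)\le2$.

Let $g_t=e^{tM}g$ and $f_t=e^{tM}f$. Theorem~\ref{thm:mono} and Lemma~\ref{lem:lower} give $\Vert\dot g_t^+\Vert\le\sqrt2$, and so $\Vert g_t^+\Vert\le1+\sqrt2\,t$. Since $f_t=2g_t-\dot g_t$, it follows that
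\[
\Vert f_t^+\Vert\le K(t):=2+\sqrt2+2\sqrt2\,t .
\]
The even part controls the whole function. Indeed, by \eqref{eq:two},
\[
\frac{\dd}{\dd t}\Vert f_t\Vert^2\le2\ip{Rf_t}{f_t}=4\Vert f_t^+\Vert^2-2\Vert f_t\Vert^2 .
\]
As $K$ is increasing, Gronwall's inequality yields
\[
\Vert f_t\Vert^2\le e^{-2t}+2(1-e^{-2t})K(t)^2\le2K(t)^2=(2+2\sqrt2+4t)^2\le25(1+t)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For bounded measurable $f$, Theorem~\ref{thm:decay} gives
\[
\Big|\int f\,\dd\rho_t-\pi(f)\Big|=\big|\ip{P_t(f-\pi(f))}{\rho_0/\pi-1}\big|\le5(1+t)e^{-t}\,\Vert f\Vert\,\chi^2(\rho_0\Vert\pi)^{1/2}.
\]
By duality this is \eqref{eq:main} for $\alpha=1$. Undoing the rescaling replaces $t$ by $\sqrt\alpha\,t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LT}]
By \eqref{eq:LThyp}, the coefficient $\Gamma=2\sqrt{\Hess V}$ is Lipschitz. It satisfies \eqref{eq:window}, because $2\sqrt\alpha\le2\sqrt\lambda\le\sqrt\alpha+\lambda/\sqrt\alpha$ for each eigenvalue $\lambda\ge\alpha$ of $\Hess V$. Now apply \eqref{eq:main} and the inequality $1+s\le(2/\epsilon)e^{\epsilon s/2}$, valid for $s\ge0$ and $0<\epsilon\le2$. The case $\epsilon=3/2$ gives \eqref{eq:LT1}, and \eqref{eq:LT2} for $\epsilon>2$ follows from the case $\epsilon=2$.
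\end{proof}

\section{Comparison with constant scalar friction}\label{sec:scalar}
The constant coefficient $\Gamma=2\sqrt\alpha\,I$ also satisfies \eqref{eq:window}, so \eqref{eq:main} holds for standard kinetic Langevin dynamics with this friction. The classical Gaussian example shows that the bound is sharp and that no other scalar gives a larger exponent for all potentials.

\begin{proposition}
Let $V(\q)=\frac\alpha2|\q|^2$ and $\Gamma=\lambda I$ with $\lambda>0$. Let $S(t)$ be the supremum of $\chi^2(\rho_t\Vert\pi)/\chi^2(\rho_0\Vert\pi)$ over all $\rho_0$ with $0<\chi^2(\rho_0\Vert\pi)<\infty$. Then $S(t)\ge e^{-2\sqrt\alpha\,t}$. If $\lambda=2\sqrt\alpha$, that is, if $\Gamma=2\sqrt{\Hess V}$, then $S(t)\ge(1+\sqrt\alpha\,t)^2e^{-2\sqrt\alpha\,t}$.
\end{proposition}
\begin{proof}
Rescale to $\alpha=1$, and let $E=\big[\begin{smallmatrix}0&I\\-I&-\lambda I\end{smallmatrix}\big]$ be the drift matrix. If $\rho_0=\mathcal N(\x,I)$, then $\rho_t=\mathcal N(e^{tE}\x,I)$ and $\chi^2(\rho_t\Vert\pi)=\exp(|e^{tE}\x|^2)-1$. Letting $\x\to0$ along the best direction gives $S(t)\ge\Vert e^{tE}\Vert_2^2$. The eigenvalues of $E$ are the roots of $z^2+\lambda z+1$. Their product is $1$, so one has real part at least $-1$, and $\Vert e^{tE}\Vert_2\ge e^{-t}$. For $\lambda=2$, the upper left block of $e^{tE}$ is $(1+t)e^{-t}I$.
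\end{proof}

Thus, over the class \eqref{eq:LThyp}, the worst-case exponent of $\Gamma=2\sqrt{\Hess V}$ is exactly $2\sqrt\alpha$. No constant scalar friction has a better worst-case exponent, and the scalar $2\sqrt\alpha$ has the same one. The strict advantage of state-dependent friction in \cite[Section 4.1]{LT} compares two upper bounds, and is consistent with this. Our result does not decide which choice is faster for a particular non-Gaussian potential.

\end{document}
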